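# Resource Trade-offs for Encoded Distributed Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoded optimization mixes the data with a random matrix so that a distributed solver can ignore its slow workers, or stragglers. Avestimehr, Mousavi Kalan and Soltanolkotabi stated a convergence theorem for this scheme under arbitrary constraints and worst-case stragglers. We give a short proof in which the stragglers are handled by Jensen's inequality for a single deterministic vector. One event controls the upper estimate, the lower estimate, the noise and all straggler sets.

The printed theorem needs correcting, as we show by examples. Its noise term is too small, and its rate fails at very small computational loads, where it promises no convergence anyway. At all other loads we prove the stated rate, with the same step size and with better constants and probability. We also prove a noise term of the correct order.

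## 1 Introduction

Large least-squares problems are routinely divided among many workers, and a synchronous method then advances at the pace of the slowest one. Encoded optimization [9, 10] avoids this wait. The data are multiplied by an encoding matrix before they are distributed, and each iteration uses whichever encoded rows come back in time.

Avestimehr, Mousavi Kalan and Soltanolkotabi [1] studied this scheme for projected gradient descent with Gaussian encoding. Their Theorem 1 bounds the convergence rate in terms of the number of encoded rows, the number of missing rows, and a Gaussian width attached to the constraint.

Their proof, the only one we know, extends Gordon's escape theorem [7] so that it holds uniformly over deleted rows. The upper half of this extension uses Slepian's inequality and a union bound over subsets. The lower half uses Gordon's min–max inequality, a further estimate on order statistics, and the removal of an auxiliary variable. The noise requires a third argument, and the optimization step is imported from [12].

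Must the two halves be proved separately? Does the noise need its own analysis? Do the straggler sets have to enter the probabilistic argument at all? The answer to each question is no. Our contributions are as follows.

- **A short proof.** We write down one deterministic set $\mathcal G\subset\mathbb R^m$ of vectors whose mass is well spread over the coordinates. We show that the encoding sends every relevant vector close to a rescaled copy of $\mathcal G$. Deleting coordinates cannot increase a distance, so all the required estimates follow. The only results quoted in the proof are Gaussian integration by parts and the textbook variance and tail bounds for Lipschitz functions.

- **The rate of [1], slightly improved.** The straggler term $2+9s\log(em/s)$ becomes $3s\log(em/s)$. The guarantee holds for straggler sets of all sizes at once, and for convex and nonconvex constraints.

- **Necessary corrections.** The inequality printed in [1] is false as it stands, so we do not prove it verbatim. Section 3 lists the changes, and Section 4 gives examples that force them.

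## 2 Problem formulation

### 2.1 Setting

We observe $y=X\theta^*+w$, where $X\in\mathbb R^{n\times d}$ and the noise $w\in\mathbb R^n$ are fixed. Given a regularizer $\mathcal R$, we minimize $\frac12\|y-X\theta\|^2$ over the closed set
$$\mathcal K=\{\theta:\ \mathcal R(\theta)\le\mathcal R(\theta^*)\}.$$
Vector norms are Euclidean, and $\mathcal P$ denotes any nearest-point map onto $\mathcal K$. We put $\kappa=1$ if $\mathcal R$ is convex and $\kappa=2$ otherwise. We write $w=\|w\|\bar w$ with $\bar w$ a unit vector, and $[t]_+=\max(t,0)$.

### 2.2 The encoded iterations

The encoding matrix is $A\in\mathbb R^{m\times n}$, and $m$ is called the *computational load*. At iteration $\tau$ the rows in a set $S_\tau\subset\{1,\dots,m\}$ are missing. Their number $s_\tau=|S_\tau|$ is at most the *straggler toleration* $s$. We take $s<m$, since the step size below is undefined when no row arrives. A subscript $S$ restricts a matrix to the rows in $S$, or a vector to the coordinates in $S$.

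The update is
$$\theta_{\tau+1}=\mathcal P\Big(\theta_\tau-\frac{\tilde\mu_\tau}{\beta_{s_\tau}^2}\,X^TA_{S_\tau^c}^TA_{S_\tau^c}(X\theta_\tau-y)\Big).\tag{2.1}$$
Here $\tilde\mu_\tau\ge0$ is the learning rate of the uncoded method, and the normalization is that of [1]:
$$\beta_k^2=\min\{\ell(m-k),\,m\},\qquad \ell(k)=3k\log\frac{em}{k},\qquad \ell(0)=0.$$
Note that $m-k\le\beta_k^2\le m$.

As is implicit in [1], we start from $\theta_0\in\mathcal K$. For any other start, everything below holds from $\tau=1$ on.

## 3 Main Results

The following quantities come from [1, 12].

**Definition 1 (Cone of descent).** $\mathcal C$ is a closed cone containing $\mathcal K-\theta^*$. We put $\mathcal T=X\mathcal C\cap\mathbb S^{n-1}$ and assume that $\mathcal T$ is nonempty.

**Definition 2 (Width and minimal load).** The Gaussian width of a bounded set $\mathcal U\subset\mathbb R^n$ is $\omega(\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\langle g,x\rangle$, where $g\sim\mathcal N(0,I_n)$. For $\eta>0$ we put
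$$m_0=(\omega(\mathcal T)+\eta)^2,\qquad \delta_k=\sqrt{\frac{m_0}{m-k}}.$$

**Definition 3 (Restricted norm, uncoded rate and noise amplification).** With suprema over unit vectors $u,v\in\mathcal C$,
$$\sigma=\sup_u\|Xu\|,\qquad \rho(\mu)=\sup_{u,v}u^T(I-\mu X^TX)v,\qquad \xi=\sup_u\langle Xu,\bar w\rangle.$$

**Theorem 1.** *Let $A$ have i.i.d. $\mathcal N(0,1)$ entries, and put*
$$\varepsilon_k=\frac{3k\log(em/k)}{m}+\begin{cases}4\delta_k,& m_0\le4(m-k),\\ 2\delta_k+\delta_k^2,& m_0>4(m-k).\end{cases}$$
*With probability at least $1-6e^{-\eta^2/8}$, the iterates (2.1) satisfy*
$$\|\theta_{\tau+1}-\theta^*\|\le\kappa\Big[\big(\rho(\tilde\mu_\tau)+\tilde\mu_\tau\sigma^2\varepsilon_{s_\tau}\big)\|\theta_\tau-\theta^*\|+\tilde\mu_\tau\big(\xi+\sigma\varepsilon_{s_\tau}\big)\|w\|\Big]_+\tag{3.1}$$
*simultaneously for all $\tau$, all learning rates and all straggler sets. The straggler sets may depend on $A$.*

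**Remark 1 (The rate).** In our notation, with $k=s_\tau$, Theorem 1 of [1] asserts that
$$\begin{aligned}\|\theta_{\tau+1}-\theta^*\|\le{}&\kappa\Big(\rho(\tilde\mu_\tau)+\tilde\mu_\tau\sigma^2\Big(\frac{2+9k\log(em/k)}{m}+4\delta_k\Big)\Big)\|\theta_\tau-\theta^*\|\\&+\kappa\tilde\mu_\tau\Big(\xi+\frac{\sigma\delta_k}{\sqrt2}\Big)\|w\|\end{aligned}\tag{3.2}$$
with probability at least $1-6e^{-\eta^2/8}-e^{-\eta^2/2}-e^{-m/2}$.

When $m_0\le4(m-k)$, the rate in (3.1) is at most the rate in (3.2). This range contains every case in which (3.2) gives a contraction. Indeed, $\rho(\mu)\ge1-\mu\sigma^2$, so a rate below $1$ in (3.2) forces $4\delta_k<1$. Beyond this range the rate in (3.2) can fail, and Example 3 shows that both the threshold $4$ and the replacement $2\delta_k+\delta_k^2$ are sharp for $k=0$.

**Remark 2 (The noise).** The factor $\delta_k/\sqrt2$ in (3.2) is too small for two reasons. Without stragglers, the coefficient of $\delta_k$ must already be at least $1$ (Example 1). With worst-case stragglers no coefficient suffices, because a term of order $k\log(em/k)/m$ must be added (Example 2). The noise argument in [1] misses this term because it treats $S_\tau$ as independent of $A$.

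Both terms of $\varepsilon_k$ are therefore needed, although we have not optimized their constants. For a straggler set fixed in advance, the first term can be dropped (Section 5.3).

**Remark 3 (Two conventions).** In [1] the supremum defining $\xi$ runs over $-\mathcal C$. We use $\mathcal C$, as in [12]. We also take a positive part in (3.1), because $\rho$ and $\xi$ can be negative. Example 4 shows that both adjustments are needed.

**Remark 4 (Computational load vs. straggler toleration).** Let $0<\epsilon\le1$. If $m-s\ge64m_0/\epsilon^2$ and $\ell(s)\le\epsilon m/2$, then $\varepsilon_k\le\epsilon$ for every $k\le s$. Both conditions hold once $m\ge c(\epsilon)(m_0+s)$. Thus the trade-off that [1] draws from its theorem holds for both the rate and the noise.

**Remark 5 (Related work).** The projection inequality and the polarization step below follow Oymak, Recht and Soltanolkotabi [12], as does [1]. Lemma 2 is a case of Khaoulani's Lipschitz form of the Gordon–Chevet inequality [11]. We prove it in full, combining that paper's interpolation with the soft maximum used by Chatterjee [5]. Bounding the largest Gaussian coordinates through an exponential moment and Jensen's inequality is a known device; see, for instance, [3].

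Gaussian embeddings with erased rows are studied in [8, 13]. Bartl and Mendelson [2] show that the sorted coordinates of $Ax$ are uniformly close to Gaussian quantiles. This is near in spirit to our argument, but their bound uses Talagrand's $\gamma_1$ functional rather than the width.

Our contribution is to apply the comparison to the distance from the particular set $\mathcal G$ of Lemma 1, which replaces the separate estimates of [1]. Simply applying Gordon's theorem to each $A_{S^c}$ and taking a union bound would give only the weaker straggler term $\sqrt{k\log(em/k)/m}$.

## 4 Examples

This section is not used in the proof of Theorem 1. Throughout, $\tilde\mu_\tau=1$, $\eta$ is fixed, $m\to\infty$, and limits are in probability. For $\eta=10$, say, (3.2) is asserted with probability above $0.99$ for large $m$. In Examples 1–3 it fails with probability tending to $1$.

In those three examples we take $\mathcal R\equiv0$, $n=d+1$, $X=\binom{I_d}{0}$ and $w=w_ne_n$. Then
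$$\kappa=\sigma=1,\qquad \rho(1)=\xi=0,\qquad \sqrt{d-1}\le\omega(\mathcal T)\le\sqrt d.$$
Write $A=[M\ \ a]$, where $a$ is the last column, and $h_\tau=\theta_\tau-\theta^*$. In each example $\beta_{s_\tau}^2=m$, so with $S=S_\tau$,
$$h_{\tau+1}=\Big(I-\frac1mM_{S^c}^TM_{S^c}\Big)h_\tau+\frac{w_n}{m}M_{S^c}^Ta_{S^c}.$$

**Example 1 (The constant $1/\sqrt2$).** Let $s=0$, $w_n=1$, $h_0=0$ and $d=\lfloor cm\rfloor$, with any fixed $c>0$. Given $a$, the vector $M^Ta$ has law $\mathcal N(0,\|a\|^2I_d)$. Hence $\|h_1\|\to\sqrt c$. The bound (3.2) is $\delta_0/\sqrt2$, which tends to $\sqrt{c/2}$.

**Example 2 (Stragglers amplify noise).** Let $d=1$, $w_n=1$ and $h_0=0$. Fix a small $\alpha>0$, and let $S_0$ index the $k=\lfloor\alpha m\rfloor$ largest products $M_ia_i$. Put $t=\frac12\log(1/\alpha)$. As $\alpha\to0$,
$$\mathbb P(M_ia_i\ge t)\ge\mathbb P(a_i\ge\sqrt t)^2=\alpha^{1/2+o(1)},$$
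so this probability exceeds $\alpha$ when $\alpha$ is small enough.

By the law of large numbers, with probability tending to $1$ every deleted product is at least $t$, while $\frac1m\sum_{i\le m}M_ia_i\to0$. Therefore $|h_1|\ge\frac\alpha2\log(1/\alpha)-o(1)$, although $\delta_k\to0$.

**Example 3 (Small load).** Let $s=0$, $w=0$ and $d=\lfloor cm\rfloor$ with $c>4$, and fix $h_0\ne0$. The iteration is the power method for $I-M^TM/m$. By rotation invariance, $h_0$ almost surely has a nonzero component in every eigenspace. So as $\tau\to\infty$, the ratio $\|h_{\tau+1}\|/\|h_\tau\|$ tends to the operator norm of this matrix.

Since $\|M\|_{\rm op}/\sqrt m\to1+\sqrt c$ [6], that norm tends to $2\sqrt c+c$, which is the limit of $\varepsilon_0$. The rate in (3.2) tends to the smaller number $4\sqrt c$.

**Example 4 (Signs).** Let $n=d=1$, $X=1$, $\mathcal R(\theta)=-\theta$, $\theta_0=\theta^*=0$, $\mathcal C=[0,\infty)$ and $s=0$. Then $\theta_1=[w\|A\|^2/m]_+$ and $\delta_0\to0$. For $w=1$ we get $\theta_1\to1$, while a supremum over $-\mathcal C$ would give $\xi=-1$. For $w=-1$ we get $\theta_1=0$, while the expression inside the brackets of (3.1) tends to $-1$.

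## 5 Proofs

We use two standard facts [4, Theorems 3.20 and 5.6]. If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then
$$\operatorname{Var}F\le1,\qquad \mathbb P(F>\mathbb EF+t)\le e^{-t^2/2}\quad(t\ge0).\tag{5.1}$$

For a set $S$ with $|S|=k<m$, write $B=A_{S^c}/\beta_k$ and $\Delta=I-B^TB$. We will show that, with probability at least $1-6e^{-\eta^2/8}$,
$$u^T\Delta v\le\varepsilon_k\qquad\text{for all such }S,\ \text{all }u\in\mathcal T\ \text{and all }v\in\mathcal T\cup\{-\bar w\}.\tag{5.2}$$

### 5.1 Theorem 1 follows from (5.2)

Put $h=\theta_\tau-\theta^*$, $h'=\theta_{\tau+1}-\theta^*$, $\mu=\tilde\mu_\tau$ and $S=S_\tau$. Both $h$ and $h'$ lie in $\mathcal C$. By (2.1), $h'$ is a nearest point of $\mathcal K-\theta^*$ to
$$b=(I-\mu X^TX)h+\mu X^Tw+\mu X^T\Delta(Xh-w).$$

Since $0\in\mathcal K-\theta^*$, we have $\|b-h'\|^2\le\|b\|^2$, that is, $\|h'\|^2\le2\langle h',b\rangle$. If $\mathcal K$ is convex, the optimality condition $\langle b-h',0-h'\rangle\le0$ removes the factor $2$. In both cases $\|h'\|^2\le\kappa\langle h',b\rangle$.

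By Definition 3, (5.2) and homogeneity,
$$\begin{aligned}\langle h',b\rangle&\le\|h'\|\big(\rho(\mu)\|h\|+\mu\xi\|w\|\big)+\mu\varepsilon_k\|Xh'\|\big(\|Xh\|+\|w\|\big)\\&\le\|h'\|\Big(\big(\rho(\mu)+\mu\sigma^2\varepsilon_k\big)\|h\|+\mu(\xi+\sigma\varepsilon_k)\|w\|\Big).\end{aligned}$$
If $h'=0$, then (3.1) is trivial. Otherwise divide by $\|h'\|$.

### 5.2 Proof of (5.2)

We need two lemmas, both proved in the Appendix. In them $a\sim\mathcal N(0,I_m)$.

**Lemma 1.** *Let*
$$\mathcal G=\Big\{z\in\mathbb R^m:\ \|z\|^2=m,\ \ \sum_{i=1}^me^{z_i^2/3}\le em\Big\}.$$
*Then $\|z_S\|^2\le\ell(|S|)$ for every $z\in\mathcal G$ and every $S$. Moreover, $\mathbb E\operatorname{dist}(a,\mathcal G)\le2$.*

**Lemma 2.** *For every nonempty subset $\mathcal U$ of the unit ball of $\mathbb R^n$,*
$$\mathbb E\sup_{x\in\mathcal U}\operatorname{dist}(Ax,\|x\|\mathcal G)\le\omega(\mathcal U)+\mathbb E\operatorname{dist}(a,\mathcal G).$$

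**The event.** We may assume $\eta>3.7$, since otherwise $6e^{-\eta^2/8}>1$. Consider the four sets
$$\tfrac12(\mathcal T\pm\mathcal T),\qquad\tfrac12(\mathcal T\pm\bar w).$$
Each lies in the unit ball and has width at most $\omega(\mathcal T)$. For each of them, the supremum in Lemma 2 has mean at most $\omega(\mathcal T)+2$ and is $1$-Lipschitz in $A$ for the Frobenius norm. By (5.1),
$$\operatorname{dist}(Ax,\|x\|\mathcal G)\le\sqrt{m_0}\qquad\text{for every }x\text{ in the four sets},\tag{5.3}$$
except with probability at most $4e^{-(\eta-2)^2/2}$. For $\eta>3.7$ this is at most $6e^{-\eta^2/8}$. We now assume (5.3). The rest of the argument is deterministic.

**Deleting rows.** Fix $S$ with $|S|=k<m$, and write $\delta=\delta_k$ and $\gamma=\ell(k)/m$. Given $x$ in one of the four sets, choose $z\in\mathcal G$ with $\big\|Ax-\|x\|z\big\|\le\sqrt{m_0}$. Delete the coordinates in $S$ and divide by $\beta_k\ge\sqrt{m-k}$. This gives
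$$Bx=\|x\|\,\frac{z_{S^c}}{\beta_k}+r,\qquad\|r\|\le\delta.$$
Lemma 1, applied to $S$ and to $S^c$, shows that $m-\ell(k)\le\|z_{S^c}\|^2\le\beta_k^2$. Since $\beta_k^2\le m$, we get $1-\gamma\le\|z_{S^c}/\beta_k\|^2\le1$. Expanding $\|Bx\|^2$ and using $\|x\|\le1$, we obtain
$$-\gamma-2\delta\|x\|\ \le\ \|Bx\|^2-\|x\|^2\ \le\ 2\delta\|x\|+\delta^2.\tag{5.4}$$

**Polarization.** For $u,v$ as in (5.2), put $p=(u+v)/2$ and $q=(u-v)/2$. Each lies in one of the four sets, $\|p\|^2+\|q\|^2=1$, and
$$u^T\Delta v=\big(\|p\|^2-\|Bp\|^2\big)+\big(\|Bq\|^2-\|q\|^2\big).$$
If $\delta\le1$, then (5.4) gives
$$u^T\Delta v\le\gamma+2\delta(\|p\|+\|q\|)+\delta^2\le\gamma+(2\sqrt2+1)\delta\le\gamma+4\delta.$$
If $\delta>1$, bound the first bracket by $\|p\|^2=1-\|q\|^2$ instead. Then
$$u^T\Delta v\le1-\|q\|^2+2\delta\|q\|+\delta^2\le2\delta+\delta^2,$$
because the middle expression increases with $\|q\|\in[0,1]$.

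Since $\varepsilon_k=\gamma+\max\{4\delta,\,2\delta+\delta^2\}$, this proves (5.2), and with it Theorem 1. ∎

### 5.3 A straggler set fixed in advance

We justify the last claim of Remark 2. Fix $S$ independently of $A$, with $|S|=k$ and $m_0\le4(m-k)$. Apply (5.2) to the Gaussian matrix $A_{S^c}$ itself, with no rows deleted and $v=-\bar w$. Outside a further event of probability at most $6e^{-\eta^2/8}$,
$$\langle A_{S^c}Xh',A_{S^c}w\rangle\le(m-k)(\xi+4\sigma\delta_k)\|h'\|\|w\|\qquad\text{for all }h'\in\mathcal C.$$
The contribution of $w$ to $\langle h',b\rangle$ is $\mu/\beta_k^2$ times the left side, and $\beta_k^2\ge m-k$. So at every step that uses $S$, the coefficient $\xi+\sigma\varepsilon_k$ in (3.1) may be replaced by $[\xi+4\sigma\delta_k]_+$.

## 6 Appendix

### Proof of Lemma 1

The set $\mathcal G$ is compact and contains $(1,\dots,1)$. For $z\in\mathcal G$ and $|S|=k\ge1$, Jensen's inequality gives
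$$\exp\Big(\frac{\|z_S\|^2}{3k}\Big)\le\frac1k\sum_{i\in S}e^{z_i^2/3}\le\frac{em}{k}.$$
This is the first claim.

For the second, let $z=\sqrt m\,a/\|a\|$ and $Y=\frac1m\sum_ie^{z_i^2/3}$. The vector $z$ is independent of $\|a\|$, so $\mathbb E[a_i^2\mid z]=z_i^2$. Jensen's inequality gives both $Y\ge e^{1/3}$ and $\mathbb EY\le\mathbb Ee^{a_1^2/3}=\sqrt3$. Hence the probability $\nu$ of the event $\mathcal E=\{z\in\mathcal G\}=\{Y\le e\}$ satisfies
$$\nu e^{1/3}+(1-\nu)e\le\sqrt3,\qquad\text{so}\qquad\nu>0.745.$$

Let $D=\operatorname{dist}(a,\mathcal G)$. On $\mathcal E$,
$$D\le\big|\|a\|-\sqrt m\big|\le\frac{\big|\|a\|^2-m\big|}{\sqrt m}.$$
The right side is independent of $\mathcal E$ and has second moment $2$, so $\mathbb E[D\mid\mathcal E]\le\sqrt2$. Since $D$ is $1$-Lipschitz, Cauchy–Schwarz and (5.1) give
$$\nu\big(\mathbb ED-\mathbb E[D\mid\mathcal E]\big)=-\operatorname{Cov}(D,\mathbf 1_{\mathcal E})\le\sqrt{\nu(1-\nu)}.$$
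Therefore $\mathbb ED\le\sqrt2+\sqrt{0.255/0.745}<2$. ∎

### Proof of Lemma 2

Let $A$, $a$ and $g\sim\mathcal N(0,I_n)$ be independent. We show that for any $x_1,\dots,x_N\in\mathbb R^n$ and any $1$-Lipschitz functions $f_1,\dots,f_N$ on $\mathbb R^m$,
$$\mathbb E\max_if_i(Ax_i)\le\mathbb E\max_i\big(f_i(\|x_i\|a)+\langle g,x_i\rangle\big).\tag{6.1}$$

To deduce the lemma, take $x_i\in\mathcal U$ and $f_i=\operatorname{dist}(\,\cdot\,,\|x_i\|\mathcal G)$. Then $f_i(\|x_i\|a)=\|x_i\|\operatorname{dist}(a,\mathcal G)\le\operatorname{dist}(a,\mathcal G)$, which settles finite sets. Continuity in $x$ and monotone convergence along a countable dense subset of $\mathcal U$ give the general case.

To prove (6.1), we may assume that each $f_i$ is smooth with bounded Hessian. Indeed, convolution with a narrow Gaussian achieves this, keeps $f_i$ $1$-Lipschitz, and changes it uniformly by as little as we wish. For $\lambda>0$ and $t\in[0,\pi/2]$, put
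$$Z_i=\cos t\,Ax_i+\sin t\,\|x_i\|a,\qquad H_i=f_i(Z_i)+\sin t\,\langle g,x_i\rangle,$$
$$\varphi(t)=\frac1\lambda\,\mathbb E\log\sum_ie^{\lambda H_i},\qquad P_i=\frac{e^{\lambda H_i}}{\sum_je^{\lambda H_j}}.$$
Writing $\dot Z_i$ for the derivative in $t$, we have
$$\varphi'(t)=\sum_i\mathbb E\Big[P_i\Big(\langle\nabla f_i(Z_i),\dot Z_i\rangle+\cos t\,\langle g,x_i\rangle\Big)\Big].$$
The relevant covariances are
$$\mathbb E[\dot Z_iZ_j^T]=\sin t\cos t\;c_{ij}I_m,\qquad c_{ij}=\|x_i\|\|x_j\|-\langle x_i,x_j\rangle,$$
and $0\le c_{ij}\le\frac12\|x_i-x_j\|^2$.

For jointly centered Gaussian $(U,V)$ and a bounded smooth $F$ with bounded gradient, integration by parts reads $\mathbb E[UF(V)]=\sum_l\mathbb E[UV_l]\,\mathbb E[\partial_lF(V)]$. Apply it with $V=(Z_1,\dots,Z_N,g)$, using $\partial P_i/\partial H_j=\lambda P_i(\mathbf 1_{i=j}-P_j)$. The Hessians of the $f_i$ do not appear, because $c_{ii}=0$. The terms coming from $g$ combine through the identity
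$$\sum_{i,j}P_i(\mathbf 1_{i=j}-P_j)\langle x_i,x_j\rangle=\frac12\sum_{i,j}P_iP_j\|x_i-x_j\|^2.$$
The result is
$$\varphi'(t)=\lambda\sin t\cos t\sum_{i,j}\mathbb E\Big[P_iP_j\Big(\tfrac12\|x_i-x_j\|^2-c_{ij}\langle\nabla f_i(Z_i),\nabla f_j(Z_j)\rangle\Big)\Big].$$
Every gradient has norm at most $1$, so each summand is nonnegative. Hence $\varphi(0)\le\varphi(\pi/2)$.

Finally, $\lambda^{-1}\log\sum_ie^{\lambda H_i}$ is within $\lambda^{-1}\log N$ of $\max_iH_i$. Letting $\lambda\to\infty$ gives (6.1). ∎
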